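# Lower Bounds for the Reconstruction of Convex Relations of Bounded Degree

Claude

*Autonomous unpublished manuscript*

We study the number of vertices needed to approximate a convex body of $\mathbb R^d$ whose boundary lies on an algebraic hypersurface of degree $D$. Gross-Amblard and de Rougemont conjectured that, for smooth bodies of fixed degree, the convex hull of the grid points has polynomially many vertices. We show that this fails for every sequence of such bodies: for a well-rounded body in large dimension and a grid of step $\gamma/d^{3/2}$, the number is $(d/\gamma)^{\Theta(d)}$.

More generally, an inner polytope with half the volume of a body of degree $D$ has at least $\frac12e^{d/(2D^2)}$ vertices. If vertices may lie outside the body, then for fixed $D$ and fixed relative error every body needs $\exp(\Omega(d^{1/(2D-2)}))$ vertices. For $D\equiv2\pmod 4$, we construct smooth bodies for which $\exp(O(d^{2/D}\ln d))$ are enough.

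*Key Words:* constraint databases, polynomial constraints, reconstruction, convex hull, lower bound, volume, degree

## 1. INTRODUCTION

A convex relation in a constraint database can be sampled in time polynomial in its dimension. Gross-Amblard and de Rougemont [12] proposed to reconstruct such a relation as the convex hull of its samples. For a body $S$ defined by polynomial constraints, the samples come from the set $V$ of grid points in $S$, and their Lemma 4.2 assumes that $hull(V)$ has $poly(d,\frac1\varepsilon)$ vertices. They conjectured that this holds for all smooth convex bodies defined by constraints of fixed degree.

The Euclidean ball is a counterexample, by a theorem of Elekes [8]. However, the ball is the worst of all convex bodies for inner approximation [16], so the method might still suit other bodies of low degree. In this paper we consider the *best* case: how few vertices can a body of degree $D$ require?

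We say that a convex body has degree at most $D$ if a nonzero polynomial of degree at most $D$ vanishes on its boundary. This includes every convex body with $C^\infty$ boundary defined by a quantifier-free formula with any number of constraints of degree at most $D$. Let $S\subset\mathbb R^d$ be any convex body of degree at most $D$, and $P$ a convex polytope with $r$ vertices. We prove the following.

1. If $P\subseteq S$, then $P$ occupies at most a fraction $re^{-d/(2D^2)}$ of $S$. For fixed $D$ and $d<r\le2^d$, the $d$-th root of the best fraction has order $\sqrt{\ln(er/d)/d}$, as for the ball (Theorem 3.1).
2. If $D$ is fixed, $d$ is large, $\delta$ is small, and $P\subseteq S$ contains a copy of $S$ scaled by $1-\delta$, then $r\geq\delta^{-\Omega(d)}$ (Theorem 3.2). Hence, for a well-rounded body and a grid of step $\gamma/d^{3/2}$, the polytope $hull(V)$ has $(d/\gamma)^{\Theta(d)}$ vertices (Corollary 4.2).
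3. If $P$ is in arbitrary position and approximates $S$ with a fixed relative error $\varepsilon<1$, then $\ln r=\Omega(d^{1/(2D-2)}/D)$ (Theorem 3.3).
4. For fixed $\varepsilon$ and fixed $D\equiv2\pmod4$, some smooth body of degree at most $D$ has such an approximation with $\ln r=O(d^{2/D}\ln d)$ (Theorem 3.4).

Thus no sequence of bodies of fixed degree can be approximated with polynomially many vertices, and the easiest bodies of degree at most $D$ need $\exp(d^{\Theta(1/D)})$.

**Related work.** For the ball, the first result is due to Elekes [8], Bárány and Füredi [1], Carl and Pajor [7], and Gluskin [10]. The asymptotic theory of approximation of smooth bodies [13], and of lattice hulls of balls [2], fixes the body and lets the error tend to zero. It does not give bounds at a prescribed accuracy that are uniform over bodies of growing dimension. Naszódi, Nazarov and Ryabogin [17] approximate every convex body within a factor $1-\delta$ with $e^{O(d)}\delta^{-(d-1)/2}$ vertices. Our second result shows that every body of fixed degree is a worst case for their theorem, up to a constant in the exponent. In the opposite direction, Li [15] determines the degree needed to approximate the cross-polytope within a constant factor by polynomial forms.

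The closest work for arbitrary position is by Gorodzha, Hoehner and Kur [11]. They prove that the ball needs $\exp(\Theta(\sqrt d))$ vertices at fixed error, and ask which properties of a body allow a subexponential number. Our third result extends their fixed-error lower bound, which is the case $D=2$, to all degrees. Like theirs, its proof uses the Carbery–Wright inequality and an estimate on each simplex of a triangulation. Our fourth result shows that the exponent $\frac12$ already fails in degree 6.

**Organization.** Section 2 gives the definitions and recalls three inequalities on polynomials. Section 3 contains the lower bounds and the examples. Section 4 applies them to the reconstruction of relations.

## 2. NOTATIONS AND DEFINITIONS

**Geometry.** A *convex body* is a compact convex subset of $\mathbb R^d$ with nonempty interior. We assume $d\geq2$ and denote the volume by $\mu$. All polytopes are convex. A set $P$ is an *$\varepsilon$-approximation* of $S$ if $\mu(P\Delta S)\le\varepsilon\mu(S)$, and it is *inner* if $P\subseteq S$. For $0<\delta<1$, the unit sphere of $\mathbb R^k$ has a $\delta$-net of at most $(3/\delta)^k$ points, whose convex hull contains the ball of radius $1-\delta$.

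DEFINITION 2.1. A convex body $S$ has *degree at most $D$* if there is a nonzero real polynomial $p$ of degree at most $D$ that vanishes on $\partial S$.

The degree is invariant under invertible affine maps and is at least 2. The polynomial need not be convex, and it may also vanish inside $S$. We normalize it so that $|p|\le1$ on $S$ and $p(c)=1$ for some $c\in S$. This point $c$ is interior to $S$. Throughout the paper,
$$t=\frac1{2D^2}.$$

**Cones.** We identify $S$ with $S\times\{1\}\subset\mathbb R^{d+1}$, and let $\mathcal C=\{\lambda x:\lambda\geq0,\ x\in S\}$. The last coordinate of $z$ is its *height* $h(z)$. We write $y\preceq z$ when $z-y\in\mathcal C$. We extend $p$ to the homogeneous polynomial $p(x,\lambda)=\lambda^Dp(x/\lambda)$. It vanishes on $\partial\mathcal C$ and satisfies $|p|\le h^D$ on $\mathcal C$.

**Polynomials.** Let $f$ be a polynomial of degree at most $D$. In the first two statements $f$ has one variable, and $\|f\|_I$ is the maximum of $|f|$ on an interval $I$ (see [4]).

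- *Markov's inequality.* $\|f'\|_I\le2D^2\|f\|_I/|I|$.
- *The Chebyshev–Bernstein growth inequality.* If $J\subseteq I$, then $\|f\|_I\le(4|I|/|J|)^D\|f\|_J$. For complex $\zeta$, we have $|f(\zeta)|\le(2|\zeta|+1)^D\|f\|_{[-1,1]}$. By rescaling and Cauchy's estimate, every coefficient of $f$ is then at most $11^D\|f\|_{[1,2]}$ in absolute value.
- *The Carbery–Wright inequality* [5, Theorem 8]. There is an absolute constant $C_0\geq1$ such that, if $f\ne0$ and the random vector $w$ has a log-concave density, then $\Pr[|f(w)|\le\eta(\mathbb Ef(w)^2)^{1/2}]\le C_0D\eta^{1/D}$ for all $\eta>0$.

## 3. DEGREE AND NUMBER OF VERTICES

### 3.1. Inner polytopes

#### 3.1.1. Approximation in volume

THEOREM 3.1. *Let $S\subset\mathbb R^d$ be a convex body of degree at most $D$, and let $P\subseteq S$ be a polytope with $r>d$ vertices. Then*
$$\frac{\mu(P)}{\mu(S)}\le r\,e^{-d/(2D^2)}\qquad\text{and}\qquad\left(\frac{\mu(P)}{\mu(S)}\right)^{1/d}\le220\,D^2\sqrt{\frac{\ln(er/d)}d}.$$

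Elekes covers a polytope inscribed in a ball by smaller balls, one for each vertex. We obtain a similar covering by smaller copies of $S$. In place of the Euclidean structure, we use the concave envelope of $|p|^{1/D}$.

LEMMA 3.1. *Let $a$ be a linear form with $a\geq|p|^{1/D}$ on $\mathcal C$. If $z,v\in\mathcal C$ satisfy $a(z)=|p(z)|^{1/D}$ and $a(v)\le1$, then $z\succeq t\,a(z)v$. In particular, $c\succeq tv$ for every $v\in S$.*

*Proof.* The case $a(z)=0$ is trivial, so by homogeneity assume $a(z)=1$. The polynomial $f(u)=p((1-u)z+uv)$ satisfies $|f|\le1=|f(0)|$ on $[0,1]$.

Suppose that $z-tv\notin\mathcal C$. The point with parameter $u=-t/(1-t)$ is a positive multiple of $z-tv$, so the line crosses $\partial\mathcal C$ before reaching it. Hence $f(-\tau)=0$ for some $\tau>0$ with $\tau/(1+\tau)<t$. The maximum $M\geq1$ of $|f|$ on $[-\tau,1]$ is attained in $[-\tau,0]$. Markov's inequality gives $M\le2D^2M\tau/(1+\tau)<M$, a contradiction.

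For the last assertion, take $a=h$ and $z=c$. ■

LEMMA 3.2. *If $P\subseteq S$ is a polytope and $x\in P$ is interior to $S$, then $x\succeq tv$ for some vertex $v$ of $P$.*

*Proof.* The graph of $|p|^{1/D}$ over $S$ has a compact convex hull. The upper boundary of this hull is the graph of a concave function $\varphi\geq|p|^{1/D}$. Since $x$ is interior, there is an affine function $a\geq\varphi$ on $S$ with $a(x)=\varphi(x)$. We view $a$ as a linear form on $\mathbb R^{d+1}$. It is nonnegative on $S$ and $a(c)\geq1$, so $a(x)>0$.

By the definition of $\varphi$, there are points $z_j\in S$ and positive weights $\alpha_j$ of sum 1 such that
$$x=\sum_j\alpha_jz_j,\qquad a(x)=\sum_j\alpha_j|p(z_j)|^{1/D}.$$
This forces $a(z_j)=|p(z_j)|^{1/D}$ for every $j$. Since $x\in P$, some vertex $v$ has $a(v)\le a(x)$. Lemma 3.1, applied to $z_j$ and $v/a(x)$, gives $z_j\succeq t\,a(z_j)v/a(x)$. Multiplying by $\alpha_j$ and summing gives $x\succeq tv$. ■

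The second inequality is a quantitative, nonsymmetric combination of two known ideas. Smooth bump functions constrain the geometry of a norm [9], and Maurey's method covers a convex hull using averages of few vertices [18, 6]. We use the following procedure, where $x\in P$, $k\geq1$ and $\theta=1/(4D^2\sqrt k)$.

ALGORITHM 1.

1. Let $y_0=c$.
2. For $j=1,\dots,k$, choose a vertex $v_j$ with $\langle\nabla p(y_{j-1}),x-v_j\rangle\geq0$, and let $y_j=y_{j-1}+\theta(x-v_j)$.
3. Return $\bar v=\frac1k\sum_jv_j$.

*Proof of Theorem 3.1.* By Lemma 3.2, the $r$ sets $tv+(1-t)S$ cover $P$ up to a null set. Each has volume $(1-t)^d\mu(S)$, which gives the first inequality.

For the second, we work in $\mathbb R^d$. Let $f$ have degree at most $D$, and let $y,v\in S$. Markov's inequality on the segment $[y,v]$ gives $|\partial_{v-y}f(y)|\le2D^2\max_S|f|$. Therefore $\max_S|\partial_uf|\le4D^2\max_S|f|$ for every $u\in S-S$. Applying this twice, we get $|\partial_u^2p|\le16D^4$ on $S$.

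The choice in step 2 is possible because $x$ is a convex combination of vertices. We claim that $y_j\in S$ and $p(y_j)\geq1-\frac j{2k}$. Assume this for $j-1$. As long as the segment from $y_{j-1}$ to $y_j$ stays in $S$, Taylor's formula gives
$$p\geq p(y_{j-1})-8D^4\theta^2\geq1-\frac j{2k}>0.$$
So the segment never meets $\partial S$, and the claim follows.

Now $y_k=c+\theta k(x-\bar v)\in S$, that is, $x\in\bar v+\frac{4D^2}{\sqrt k}(S-c)$. Let $L=\ln(er/d)>1$. If $L>d$, there is nothing to prove. Otherwise take $k=\lceil d/L\rceil\le\min(d,2d/L)$. The number of possible points $\bar v$ is at most
$$\binom{r+k-1}k\le\left(\frac{2er}k\right)^k\le e^{k(L+\ln 2L)}\le e^{2kL}\le e^{4d}.$$
Thus $\mu(P)\le(4e^4D^2\sqrt{L/d})^d\mu(S)$, and $4e^4<220$. ■

For $d<r\le2^d$, the ball contains a polytope with at most $r$ vertices whose relative volume has $d$-th root $\Omega(\sqrt{\ln(er/d)/d})$ [1, 7, 10]. By Macbeath's theorem [16], every convex body contains such a polytope of at least the same relative volume. For fixed $D$, the second inequality is therefore sharp up to a constant for *each* body $S$.

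The dependence on $D$ in the first inequality cannot be removed.

PROPOSITION 3.1. *For $2\le D\le d$ and $0<\varepsilon<1$, some convex body in $\mathbb R^d$ of degree at most $D$, with $C^\infty$ boundary, has an inner $\varepsilon$-approximation with $(d/\varepsilon)^{O(d/D)}$ vertices.*

*Proof.* Split $d+1$ coordinates into $n=\lfloor D/2\rfloor$ nearly equal blocks $(\lambda_b,y_b)$, with $\lambda_b\in\mathbb R$. The $d$-dimensional body
$$S_0=\Big\{|y_b|\le\lambda_b\text{ for all }b,\ \sum_b\lambda_b=1\Big\}$$
is the convex hull of $n$ unit balls of dimension at most $(d+1)/n$. Let $\delta=\varepsilon/(2d)$, and let $\Pi$ be the homothety of ratio $1-\delta$ about an interior point.

The function $\psi=\sum_b\ln(\lambda_b^2-|y_b|^2)$ is concave inside $S_0$ and tends to $-\infty$ at its boundary. For large $N$, the set $S=\{\psi\geq-N\}\subset S_0$ is therefore a smooth convex body of degree at most $2n$ that contains $\Pi(S_0)$.

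Let $P_0$ be the convex hull of $\delta$-nets of the $n$ spheres. It contains the image of $S_0$ under the map that multiplies every $y_b$ by $1-\delta$. So $\Pi(P_0)\subseteq S$ has volume at least $(1-\delta)^{2d}\mu(S_0)\geq(1-\varepsilon)\mu(S)$. It has at most $n(6d/\varepsilon)^{(d+1)/n}$ vertices. ■

#### 3.1.2. Approximation up to a dilation

The convex hull of a fine grid contains a slightly reduced copy of $S$. Under this hypothesis, the base of the exponential grows with the accuracy.

THEOREM 3.2. *For every $D\geq2$ there are positive constants $b,\delta_0,d_0$ with the following property. Let $S$ be a convex body of degree at most $D$ in dimension $d\geq d_0$, let $o\in S$, and let $0<\delta\le\delta_0$. Every polytope $P$ with*
$$(1-\delta)S+\delta o\subseteq P\subseteq S$$
*has at least $\delta^{-bd}$ vertices.*

We show that every point of $S$ is very close to a combination of a bounded number of vertices. The model is the proof of Carathéodory's theorem by descent along a chain of faces [14]. For hyperbolicity cones, the order of vanishing of the defining polynomial increases along such a chain [19]. We need an approximate version for an arbitrary $p$, so we measure the order of vanishing at several scales. Let
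$$\Lambda=\delta^{-1/(2D+3)},\qquad\theta_i=\Lambda^{-2i}\quad(1\le i\le D+1).$$
By the choice of $\delta_0$, we may assume that $\Lambda$ exceeds any given function of $D$. For $z\in\mathcal C$, let
$$H(z)=\max\{|p(y)|:0\preceq y\preceq z\}.$$
This function is monotone for $\preceq$ and homogeneous of degree $D$. It satisfies $\theta^D\le H(z+\theta c)\le(h(z)+\theta)^D$.

LEMMA 3.3. *Let $P$ be as in Theorem 3.2, and let $z\in\mathcal C$ with $\theta_1\le h(z)\le2$. There are a vertex $v$ of $P$, an index $i$ and a number $s\geq0$ such that $z'=z+\theta_ic-sv$ belongs to $\mathcal C$ and*
$$H(z'+\theta_ic)\le\Lambda^{-1/(2D)}H(z+\theta_ic).$$

*Proof.* Write $h=h(z)$. We first choose the vertex. The point $z_1=z+\theta_{D+1}c$ is interior to $\mathcal C$. We have $c\succeq to$ and $t\theta_{D+1}=t\Lambda\delta\geq6\delta$. Hence $z_1=\lambda x+6\delta o$, with $x\in S$ and $0\le\lambda\le3$. As $\delta\le\frac12$, this is a nonnegative combination of the points $(1-\delta)x+\delta o$ and $o$, both of which lie in $P$. Lemma 3.2, applied to $z_1/h(z_1)$, gives a vertex $v$ with $z_1\succeq th\,v$.

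We next choose the index. Let $s(\theta)=\max\{s:z+\theta c\succeq sv\}$. This function is nondecreasing and concave, hence continuous for $\theta>0$. On $[\theta_{D+1},2\theta_1]$ its values lie in $[th,3h]$. Expand
$$p(z+\theta c-sv)=\sum_{l=0}^D\theta^lq_l(s),\qquad m_l=\|q_l\|_{[0,3h]}.$$
The sum vanishes when $s=s(\theta)$, and $q_D=p(c)=1$.

The convex piecewise linear function $u\mapsto\max_l(\ln m_l+lu)$ has at most $D$ breakpoints. So one of the $D+1$ disjoint intervals $(\ln(\theta_i/\Lambda),\ln(\theta_i\Lambda))$ contains none. Fix this $i$, and let $n$ attain the maximum on that interval. Then $m_n>0$. Comparing the terms at the two endpoints, we get
$$m_l\theta^l\le\frac2\Lambda\,m_n\theta^n\qquad(l\ne n,\ \theta_i\le\theta\le2\theta_i).$$
By continuity of $s(\theta)$, it follows that $|q_n|\le2Dm_n/\Lambda$ on the whole interval $J=[s(\theta_i),s(2\theta_i)]$. The growth inequality gives
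$$|J|\le12h(2D/\Lambda)^{1/D}<\eta,\qquad\text{where }\eta=25h\Lambda^{-1/D}.$$

Take $s=s(\theta_i)$, and let $0\preceq y\preceq z'+\theta_ic$. Then $y-\eta v\notin\mathcal C$, since otherwise $s(2\theta_i)\geq s+\eta$. So $y-\eta'v\in\partial\mathcal C$ for some $\eta'\in[0,\eta]$, and $p$ vanishes at this point. For $-\eta'\le u\le s$ we have
$$0\preceq y+uv\preceq z+2\theta_ic\preceq2(z+\theta_ic).$$
Markov's inequality on this interval, together with $s\geq th$, yields
$$|p(y)|\le\frac{2D^2\eta}s\,2^DH(z+\theta_ic)\le100D^42^D\Lambda^{-1/D}H(z+\theta_ic).$$
This proves the lemma for large $\Lambda$. ■

ALGORITHM 2 (DECOMPOSITION OF $x\in S$).

1. Let $z=x$.
2. While $h(z)\geq\theta_1$, replace $z$ by the point $z'$ of Lemma 3.3.

*Proof of Theorem 3.2.* Let $R=2D(D+1)+1$, $\omega=1/(8DR)$ and $k=8D\omega^{-(D+1)}$. These numbers depend only on $D$, so we may assume $\Lambda\geq2k+1$. During the first $k$ iterations the height is at most $1+k\theta_1\le2$, and Lemma 3.3 applies.

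We show that there are fewer than $k$ iterations. Let
$$u_j(z)=-\log_\Lambda H(z+\theta_jc),\qquad\Phi(z)=\sum_{j=1}^{D+1}\omega^ju_j(z).$$
For large $\Lambda$, each $u_j$ stays in $[-1,R-1]$. So $\Phi$ stays in an interval of length at most $2\omega R<1$. An iteration with index $i$ has the following effects:

- $u_i$ increases by at least $1/(2D)$;
- for $j>i$, $u_j$ decreases by at most $R$;
- for $j<i$, $u_j$ decreases by at most $D/\log_2\Lambda$, because $z'+\theta_jc\preceq2(z+\theta_jc)$.

For large $\Lambda$, the value of $\Phi$ therefore increases by at least
$$\frac{\omega^i}{2D}-2R\omega^{i+1}-\frac D{\log_2\Lambda}=\frac{\omega^i}{4D}-\frac D{\log_2\Lambda}\geq\frac1k,$$
which bounds the number of iterations.

When the algorithm stops, we have $x+\beta c=\sum_{j=1}^ks_jv_j+z$, after adding zero terms if necessary. Here the $v_j$ are vertices, $0\le\beta\le k\theta_1$, $0\le s_j\le2$, $z\in\mathcal C$ and $h(z)<\theta_1$. Round each $s_j$ down to a multiple $s_j'$ of $\theta_1$. Then
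$$x+k\theta_1c-\sum_js_j'v_j$$
belongs to $\mathcal C$ and has height at most $(2k+1)\theta_1\le1/\Lambda$. This height is determined by the $s_j'$. So the pairs $(s_j',v_j)$ determine a translate of $\lambda S$, with $0\le\lambda\le1/\Lambda$, that contains $x$.

If $P$ has $r$ vertices, there are at most $(r\Lambda^3)^k$ choices of these pairs. Comparing volumes gives $(r\Lambda^3)^k\geq\Lambda^d$. For $d\geq6k$, we conclude that $r\geq\Lambda^{d/(2k)}$. This is the theorem, with $b=1/(2k(2D+3))$. ■

### 3.2. Arbitrary polytopes

#### 3.2.1. The lower bound

Vertices may now lie far outside $S$, so we have no bound on $p$ along the segments that lead to them.

THEOREM 3.3. *For every $0<\alpha\le1$ there is a constant $c_\alpha>0$ with the following property. If $S\subset\mathbb R^d$ is a convex body of degree at most $D$, and a polytope $P$ with $r$ vertices satisfies $\mu(P\cap S)\geq\alpha\mu(P\cup S)$, then*
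$$\ln r\geq\frac{c_\alpha}D\,d^{1/(2D-2)}.$$
*In particular, this holds for every $\varepsilon$-approximation with $\varepsilon<1$, taking $\alpha=1-\varepsilon$.*

A point of $\partial P$ is a combination of $d$ vertices, and a polynomial of low degree depends only weakly on one of the $d$ weights. We can make this weight negative while staying close to $S$. A volume argument then shows that each vertex can play this role for few points.

LEMMA 3.4. *For $0<\beta<1$ and $L\geq1$, there is $\kappa=\kappa(\beta,L)>0$ with the following property. Let $D\geq2$, let $Q(s,w)$ be a nonzero polynomial of degree at most $D$ on $\mathbb R\times\mathbb R^d$, and let $\sigma:\mathbb R^d\to\mathbb R$ be continuous with $Q(\sigma(w),w)=0$ for all $w$. Suppose that $A=\kappa\,d^{1/(2D-2)}/D$ is at least $8L$. If the coordinates of $w$ are independent exponential variables of mean 1, then for some $i$,*
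$$\Pr\big[\,|\sigma(w)|\le L\text{ and }\sigma(w-Ae_i)\geq A/2\,\big]\le\beta.$$

*Proof.* Let $\|\cdot\|$ be the $L^2$ norm for the law of $w$. The Laguerre polynomials $\ell_n$ are orthonormal for the exponential law, and $\ell_n'=-\sum_{m<n}\ell_m$. So differentiation has norm at most $\sqrt{D(D+1)/2}\le D$ on polynomials of degree at most $D$.

Expand a polynomial $f(w)$ of degree at most $D$ in products of Laguerre polynomials, and let $f^{[i]}$ be the sum of the terms that involve $w_i$. Each term involves at most $D$ variables. Hence
$$\sum_i\|f^{[i]}\|^2\le D\|f\|^2,\qquad\|\partial_i^jf\|\le D^j\|f^{[i]}\|\quad(j\geq1).$$

Write $Q=\sum_{l=0}^Ds^lQ_l(w)$ and $M^2=\sum_l\|Q_l\|^2>0$. Choose $i$ with $\sum_l\|Q_l^{[i]}\|^2\le DM^2/d$. The random variable
$$Y=\sum_l\sum_{j\geq1}\frac{|\partial_i^jQ_l(w)|}{j!}$$
satisfies $\mathbb EY\le e^D\sum_l\|Q_l^{[i]}\|\le e^D(D+1)M/\sqrt d$. Also, some $Q_l$ has norm at least $M/(D+1)$, and we apply the Carbery–Wright inequality to it. With probability at least $1-\beta$, we therefore have both
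$$Y\le Y_0:=\frac{2e^D(D+1)M}{\beta\sqrt d},\qquad\max_l|Q_l(w)|\geq m:=\left(\frac\beta{2C_0D}\right)^D\frac M{D+1}.$$

Fix such a $w$ with $|\sigma(w)|\le L$. Factor $Q(s,w)=(s-\sigma(w))g(s)$. Some coefficient of $g$ has absolute value at least $m/(1+L)\geq m/(2L)$. The same holds for $u\mapsto g(Au/4)$, since $A\geq4$. So there is $s^*\in[A/4,A/2]$ with $|g(s^*)|\geq11^{-D}m/(2L)$. As $s^*-\sigma(w)\geq A/8$, we obtain
$$|Q(s^*,w)|\geq\frac{Am}{16L\cdot11^D}.$$
On the other hand, Taylor's formula gives
$$|Q(s^*,w-ue_i)-Q(s^*,w)|\le A^DY_0\qquad(0\le u\le A).$$

The ratio $m/(16L\cdot11^DY_0)$ is at least $(\kappa_1/D)^D\sqrt d$, for some $\kappa_1\in(0,1)$ that depends only on $\beta$ and $L$. With $\kappa=\kappa_1^2/4$, this exceeds $A^{D-1}=(\kappa/D)^{D-1}\sqrt d$. Hence $Q(s^*,w-ue_i)\ne0$ for $0\le u\le A$. The continuous function $u\mapsto\sigma(w-ue_i)$ starts below $s^*$ and never equals it on this interval. Thus $\sigma(w-Ae_i)<s^*\le A/2$. ■

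*Proof of Theorem 3.3.* Place the origin in the interior of $P\cap S$, and let $\|\cdot\|_P$ and $\|\cdot\|_S$ be the two gauges. Then
$$\int e^{-\max(\|x\|_P,\|x\|_S)}dx=d!\,\mu(P\cap S),\qquad\int e^{-\min(\|x\|_P,\|x\|_S)}dx=d!\,\mu(P\cup S).$$
Let $X$ have density $e^{-\|x\|_P}/(d!\,\mu(P))$, and let $L=\ln(3/\alpha)$. Where the gauges differ by more than $L$, the first integrand is at most $e^{-L}$ times the second. Therefore
$$\Pr\big[\,\big|\|X\|_S-\|X\|_P\big|\le L\,\big]\geq(\alpha-e^{-L})\frac{\mu(P\cup S)}{\mu(P)}\geq\frac{2\alpha}3.$$

Let $A$ be given by Lemma 3.4 with $\beta=\alpha/3$. If $A<8L$, then $\ln r\geq\ln3>A/(8L)$. Assume now that $A\geq8L$.

Triangulate $\partial P$ without new vertices. Conditionally on $X$ lying in the cone over a simplex with vertices $v_1,\dots,v_d$, we have $X=\sum w_iv_i$ and $\|X\|_P=\sum w_i$, where the $w_i$ are independent exponential variables of mean 1. For all $w\in\mathbb R^d$, define
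$$Q(s,w)=p\Big(\sum w_iv_i,\ s+\sum w_i\Big),\qquad\sigma(w)=\Big\|\sum w_iv_i\Big\|_S-\sum w_i.$$
The polynomial $Q$ is nonzero, since it is obtained from the homogeneous $p$ by an invertible linear map. Also $Q(\sigma(w),w)=0$, because $(x,\|x\|_S)\in\partial\mathcal C$ for every $x$.

Apply Lemma 3.4 to each simplex and average. With probability at least $\alpha/3$, some vertex $v$ satisfies
$$\|X\|_P>\|X-Av\|_S+A/2.$$
For a fixed $v$, this event has probability at most
$$\frac{e^{-A/2}}{d!\,\mu(P)}\int e^{-\|x-Av\|_S}dx=e^{-A/2}\frac{\mu(S)}{\mu(P)}\le\frac{e^{-A/2}}\alpha.$$
Hence $r\geq\frac{\alpha^2}3e^{A/2}$, and $\ln r\geq A/2-2L\geq A/4$. In both cases the theorem holds with $c_\alpha=\kappa/(8L)$. ■

#### 3.2.2. Bodies with few vertices

The exponent of $d$ in Theorem 3.3 must decrease like $1/D$, even for bodies defined by one convex constraint.

THEOREM 3.4. *Let $D\equiv2\pmod4$, $d\geq2$ and $0<\varepsilon<1$. There is a convex body $S\subset\mathbb R^d$ with $C^\infty$ boundary, which is a sublevel set of a convex polynomial of degree at most $D$, and a polytope with $r$ vertices which is an $\varepsilon$-approximation of $S$, such that*
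$$\ln r\le C_D\,(d/\varepsilon^2)^{2/D}\ln(d/\varepsilon).$$
*The constant $C_D$ depends only on $D$.*

We start from the convex hull of many low-dimensional balls in orthogonal subspaces. This body is easy to approximate, and its gauge is a sum of Euclidean norms. At a random point each norm is concentrated, so it can be replaced by a polynomial that is accurate only near the typical value.

*Proof.* In this proof, $C$ denotes constants that depend only on $D$. Let $j=D/2$, which is odd. Let $g$ be the even polynomial of degree $D$ such that $g''$ is a positive multiple of $(1-s^2)^{j-1}$ and $g(1)=g'(1)=1$. It is convex, and nondecreasing on $[0,\infty)$. The polynomial $g(s)-s$ has a zero of order $j+1$ at 1, so
$$0\le g(s)-s\le C\big(|s-1|^{j+1}+|s-1|^D\big).$$

Let $k=\lceil(C_1d/\varepsilon^2)^{1/j}\rceil$, where $C_1$ is large in terms of $D$. If $k>d$, take for $S$ the unit ball, and use an $(\varepsilon/d)$-net of its boundary. Otherwise split the coordinates into blocks $x_b$ of sizes $k_b\in[k,2k)$, and let
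$$f(x)=\sum_b|x_b|,\qquad q(x)=\sum_bk_b\,g(|x_b|/k_b).$$
Then $q$ is a convex polynomial of degree $D$, and $q\geq f$.

Let $X$ have density proportional to $e^{-f}$. The $|X_b|$ are independent Gamma variables of shape $k_b$. For each fixed $a$, the $a$-th absolute moment of $|X_b|/k_b-1$ is $O(k_b^{-a/2})$. The errors $E_b=k_bg(|X_b|/k_b)-|X_b|$ are thus independent and nonnegative, and
$$\nu:=\sum_b\mathbb EE_b^2\le C\sum_bk_b^{1-j}\le Cdk^{-j}\le\varepsilon^2/400.$$

Let $m=\sum_b\mathbb EE_b$ and $W=\exp(m-\sum_bE_b)$. Jensen's inequality gives $\mathbb EW\geq1$. Since $e^{-2u}\le1-2u+2u^2$ for $u\geq0$, independence gives $\mathbb EW^2\le e^{2\nu}$. Therefore
$$\mathbb E|W-1|\le(e^{2\nu}-1)^{1/2}\le\varepsilon/10.$$

Let $S_T=\{q\le T+m\}$ and $F_T=\{f\le T\}$. By Fubini's theorem,
$$\int_{\mathbb R}e^{-T}\mu(S_T\Delta F_T)\,dT=\int|e^{m-q}-e^{-f}|\,dx\le\frac\varepsilon{10}\int e^{-f}dx=\frac\varepsilon{10}\int_0^\infty e^{-T}\mu(F_T)\,dT.$$
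So $\mu(S_T\Delta F_T)\le\frac\varepsilon{10}\mu(F_T)$ for some $T>0$. Let $S=S_T$. This set is convex, compact and of positive volume. In particular $T+m>\min q$, so $\nabla q$ does not vanish on $\partial S$, which is $C^\infty$.

The body $F_T$ is the convex hull of the balls of radius $T$ in the blocks. Take a $\delta$-net of the unit sphere of each block, with $\delta=\varepsilon/(10d)$, multiply these points by $T$, and let $P$ be their convex hull. Then $(1-\delta)F_T\subseteq P\subseteq F_T$, and
$$\mu(P\Delta S)\le\frac\varepsilon5\mu(F_T)\le\varepsilon\mu(S).$$
Finally, $P$ has at most $d(30d/\varepsilon)^{2k}$ vertices. ■

## 4. APPLICATIONS

### 4.1. Relations defined by polynomial constraints

We first relate Definition 2.1 to the formula that represents a relation.

PROPOSITION 4.1. *Let a convex body $S$ be defined by a quantifier-free formula with $n$ polynomial constraints of degree at most $D$. Then $S$ has degree at most $nD$. If $\partial S$ is a $C^\infty$ submanifold, then $S$ has degree at most $D$, for any $n$.*

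*Proof.* The truth value of the formula is locally constant wherever none of its nonzero polynomials vanishes. So their zero sets cover $\partial S$, and their product vanishes on it.

Semialgebraic $C^\infty$ functions are analytic [3, Proposition 8.1.8]. A $C^\infty$ boundary is therefore an analytic manifold, and it is connected since $d\geq2$. One of the finitely many zero sets has nonempty interior in $\partial S$. By analytic continuation, it contains $\partial S$. ■

Some hypothesis on the boundary or on $n$ is necessary, since a simplex is defined by linear constraints.

### 4.2. Reconstruction from samples and grids

The reconstruction method of [12] outputs convex hulls of points of the relation. The next bound does not depend on how these points are chosen.

COROLLARY 4.1. *Let $S\subset\mathbb R^d$ be a convex body of degree at most $D$. If a union of convex hulls of points of $S$ is an $\varepsilon$-approximation of $S$, with $\varepsilon<1$, then it uses at least $(1-\varepsilon)e^{d/(2D^2)}$ points.*

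*Proof.* Apply Theorem 3.1 to the convex hull of all the points. ■

This applies to the vertices of $hull(V)$ whenever that polytope approximates $S$. We can say more in the setting used by the generator of [12]. There the body is *well-rounded*: it contains the unit ball and lies in a ball of radius $\sqrt d(d+1)$.

COROLLARY 4.2. *For every $D$ there is $b>0$ such that the following holds for all sufficiently large $d$ and all $0<\gamma<1$. Let $S\subset\mathbb R^d$ be a well-rounded convex body of degree at most $D$, and let $V$ be the set of its points on the grid of step $\gamma/d^{3/2}$. Then the number $r$ of vertices of $hull(V)$ satisfies*
$$(d/\gamma)^{bd}\le r\le|V|\le(d/\gamma)^{4d}.$$

*Proof.* Let $\delta=\gamma/d$, which is the diameter of a grid cell. If $x\in(1-\delta)S$, then $S$ contains the ball of radius $\delta$ about $x$, and hence all the corners of a cell containing $x$. So $(1-\delta)S\subseteq hull(V)\subseteq S$, and Theorem 3.2 applies once $d\geq\max(d_0,1/\delta_0)$. For the upper bound, each coordinate takes at most $2d^2(d+1)/\gamma+1\le(d/\gamma)^4$ values on $V$ when $d\geq3$. ■

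With Proposition 4.1, these corollaries show that the hypothesis of Lemma 4.2 of [12] fails for every sequence of $C^\infty$ convex bodies defined by quantifier-free constraints of fixed degree, as soon as the grid is fine enough for $hull(V)$ to contain a fixed fraction of the volume.

## 5. CONCLUSION

Bounded degree is an obstruction to reconstruction by convex hulls. Every convex body of fixed degree needs exponentially many inner vertices. Vertices outside the body can reduce this number to $\exp(d^{\Theta(1/D)})$, but no further.

Three gaps remain. For inner approximation at fixed error, the least possible value of $\ln r$ lies between the orders $d/D^2$ and $(d/D)\ln d$. In arbitrary position, for $D\equiv2\pmod4$ and $D\geq6$, the best exponent of $d$ in $\ln r$ lies between $1/(2D-2)$ and $2/D$. Finally, our proof of Theorem 3.2 gives only $b=D^{-O(D)}$, and we do not know whether $1/b$ can be polynomial in $D$.
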